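\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\that}{\hat\theta}
\newcommand{\tbar}{\bar\theta}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\cw}{cw}

\title{Minimax Oracle Inequalities for Graph-Fused\\ Multivariate Regression under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
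Graph-fused multivariate regression (GFMR) regresses an outcome with $M$ entries, indexed by the vertices of a graph, on $p$ scalar predictors, with a total variation (TV) penalty on the fitted means. We prove an oracle inequality for this estimator whose remainder is the minimax risk over a TV ball, multiplied by a factor that is uniform over all designs with $p$ predictors and any number of subjects. The factor is $O(\log(Mp)\log\log M)$ on every connected graph, $O(\log(Mp))$ on grids, and a universal constant on the chain. On grids of dimension at least three, we construct designs for which GFMR loses a factor of order $\log(Mp)$ however it is tuned, so the bound is sharp there. The main tool is a localization inequality for vector-valued Gaussian fields on graphs.
\end{abstract}

\section{Introduction}
In many biomedical studies the outcome of one subject is a whole curve or image, such as a day of activity counts or a brain scan, while the predictors are a few scalars. Liu, Yan, Merikangas and Shou \cite{liu} introduced GFMR for such data. With $n$ subjects, outcomes $Y\in\bR^{n\times M}$, design $X\in\bR^{n\times p}$, and a graph on the $M$ outcome entries with incidence matrix $D\in\bR^{M\times m}$, the estimator solves
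\begin{equation}\label{P}
\min_{\Gamma\in\bR^{p\times M}}\ \tfrac12\|Y-X\Gamma\|^2+\lambda\|X\Gamma D\|_1. \tag{P}
\end{equation}

The main theorem of \cite{liu} concerns the fitted mean $\that=X\hat\Gamma$ under Gaussian noise of variance $\sigma^2$. For $\lambda=\sigma\rho\sqrt{\log(mnM/\delta)}$, it states that with probability at least $1-\delta$,
\begin{equation}\label{old}
\|\that-\theta^*\|^2\le\inf_{\tbar=X\bar\Gamma}\Big\{\|\tbar-\theta^*\|^2+4\lambda\|(\tbar D)_{T^c}\|_1\Big\}+\frac{8\lambda^2|T|}{\kappa_T^2}+64\sigma^2\log\frac{2enM}{\delta},
\end{equation}
where $\rho$ and $\kappa_T$ are the inverse scaling and compatibility factors. The design plays no part in this $\lambda$, which is the level needed to denoise each subject separately. The bound therefore misses the gain from pooling subjects. It also needs an additional term of order $\sigma^2p$ to be valid for all designs; see the remark after Lemma~\ref{lem:null}.

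In this paper we replace both the tuning level and the remainder in \eqref{old} by nearly the best possible ones. Let $R(V)$ be the minimax risk, for the given design and graph, over the means with $\|\theta^*D\|_1\le V$. We prove an inequality of the form \eqref{old} in which $\lambda V$ and the remainder are both at most $C\cL R(V)$. Here $\cL$ is of order $\log(Mp)\log\log M$ on every connected graph, of order $\log(Mp)$ on grids, and equal to $1$ on the chain. No condition is placed on the design. In particular, GFMR is minimax rate optimal for one-dimensional outcomes under every design. For three-dimensional outcomes this is false, and we show that the logarithm is attained.

The proof rests on Gaussian priors. We show that a Gaussian prior with large variance can be cut into small pieces with disjoint supports, at little expense in total variation. A suitable number of pieces then gives a lower bound on $R(V)$. By duality, a bound on the variance of all Gaussian priors yields a decomposition of the noise that the penalty can absorb.

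Section~\ref{sec:model} sets up the model and the tuning rule, and Section~\ref{sec:theory} states the results. All proofs are in the appendices.

\section{Other Relevant Works}
Most of the theory of TV regularization treats a single signal, which is the case $n=p=1$. On the chain, the estimator attains the minimax rate \cite{mammen,dj98}. H\"utter and Rigollet \cite{hr} proved the oracle inequality on which \eqref{old} is modeled. Nearly matching lower bounds on grids are in \cite{swt}, and bounded-degree trees are treated in \cite{dfs}. Faster rates for images that are constant on rectangles were obtained in \cite{cg} and, recently, in \cite{zhang}.

The closest results that cover GFMR are the inequalities of Ortelli and van de Geer \cite{ovdg} for general analysis estimators. Varma et al.\ \cite{varma} treat vector-valued graph signals with a Euclidean norm on each edge. Both express the tuning level through a pseudoinverse, and neither compares it with the minimax risk for a general penalty. In GFMR the design induces a norm on each edge which can be close to that of any subspace of $\ell_1$. For general convex constraints, least squares can be polynomially worse than the minimax risk \cite{pn}. We know of no earlier optimality guarantee for GFMR that is uniform over designs, even on the chain.

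Several of our ideas are borrowed. The basic inequality is that of \cite{hr}, and measuring the noise by its distance to a scaled subdifferential follows \cite{oh}. Splitting an isotropic embedding into disjointly supported pieces is the strategy of the higher-order Cheeger inequality \cite{lot}. We carry it out with Bartal's random balls \cite{bartal} and a choice of doubling radii in the spirit of \cite{tolsa}. On grids we adapt Rozenblum's covering argument \cite{rozenblum}. On the chain we use chaining of mutual information \cite{aav}, in a form close to the recent bounds on Gaussian width by integrated estimation risks \cite{pz,zadik}.

\section{Notations and Operations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. The $v$th column of a matrix $B$ is $B_v$. The covariance of a random matrix is that of its vectorization. The letters $c,C$ denote positive universal constants and $c_d,C_d$ positive constants depending only on $d$. Their values may change between lines.

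The graph $G$ is connected, with vertex set $[M]=\{1,\dots,M\}$, $M\ge2$, edge set $E$, $|E|=m$, and maximal degree $d_{\max}$. For $S\subset[M]$, $\partial S$ is the set of edges with exactly one endpoint in $S$. The \emph{cutwidth} $\cw(G)$ is the least $k$ for which the vertices can be ordered so that $|\partial S|\le k$ for every initial segment $S$. It equals $1$ for the chain and is at most $4$ for the periodic graph in the simulations of \cite{liu}. The inverse scaling factor $\rho$ is the largest Euclidean norm of a row of $D^\dagger$.

\section{Model and Inference}\label{sec:model}
\subsection{Regression Model}
We observe $Y=\theta^*+\epsilon$, where $\theta^*=X\Gamma^*$ and the entries of $\epsilon$ are independent $\mathcal N(0,\sigma^2)$. We take $X$ of rank $p\ge1$. This is no restriction for the fitted mean $\that=\that_\lambda$, which depends only on the column space of $X$.

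Let $U=X(X^TX)^{-1/2}$. The leverages $h_i=(UU^T)_{ii}$ sum to $p$, and $h_{\max}$ is the largest of them. Every admissible mean is $\theta=UB$ with $B\in\bR^{p\times M}$ and $\|\theta\|=\|B\|$. The statistic
\[
Z=U^TY=B^*+\sigma g
\]
is sufficient, where $g$ is a standard Gaussian $p\times M$ matrix. Put
\[
\|b\|_X=\|Ub\|_1\quad(b\in\bR^p),\qquad \Omega(B)=\|UBD\|_1=\sum_{\{v,w\}\in E}\|B_v-B_w\|_X .
\]
Then $\that=U\hat B$, where $\hat B$ minimizes $\frac12\|Z-B\|^2+\lambda\Omega(B)$.

\subsection{Choice of the Tuning Parameter}
Let $\Psi(\lambda)=\bE\|\that_\lambda\|^2$ be the risk of GFMR when $\Gamma^*=0$. Let $\psi$ be the same function for a single signal on $G$ with unit noise, that is, for $n=p=\sigma=1$.

\begin{lemma}\label{lem:null}
(i) $\Psi$ is continuous and nonincreasing. For all $\lambda$ and $\Gamma^*$, the loss $\|\that-\theta^*\|^2$ is at least a $\sigma^2\chi^2_p$ variable. In particular $\Psi\ge\sigma^2p$.

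(ii) $\Psi(\lambda)\le\sigma^2\sum_{i:h_i>0}h_i\,\psi\big(\lambda/(\sigma\sqrt{h_i})\big)$, and $\psi(s)\le2$ for $s\ge2\rho\sqrt{\log(3mM)}$.
\end{lemma}

For $V>0$ we define $\lambda_V$ as the unique solution of
\begin{equation}\label{tuning}
\lambda V=\Psi(\lambda).
\end{equation}
It can be approximated by running GFMR on simulated noise, without knowledge of the minimax risk.

\begin{remark}
Take $X=I_n$, $M=2$, $\theta^*=0$ and $|T|=1$. The right side of \eqref{old} is $O(\sigma^2\log(n/\delta))$, whereas the loss is at least $\sigma^2\chi_n^2$. This is why a term of order $\sigma^2p$ must be added to \eqref{old}.
\end{remark}

\section{Theoretical Results}\label{sec:theory}
Our bounds involve two quantities.

\begin{definition}[Compatibility factor]
For nonempty $T\subset[n]\times[m]$, let $\kappa_T$ be the infimum of $\sqrt{|T|}\,\|\theta\|/\|(\theta D)_T\|_1$ over all $\theta=X\Gamma$ with $(\theta D)_T\neq0$. For $T=\emptyset$ we set $|T|/\kappa_T^2=0$.
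\end{definition}

The infimum runs over admissible means only, so $\kappa_T$ is at least the factor used in \cite{liu,hr}.

\begin{definition}[Minimax risk]
For $V>0$, let
\[
R(V)=\inf_{\tilde\theta}\ \sup_{\theta^*=X\Gamma^*:\ \|\theta^*D\|_1\le V}\bE\|\tilde\theta-\theta^*\|^2,
\]
where the infimum is over all estimators.
\end{definition}

The class contains the $p$-dimensional space of admissible means with equal columns, so $R(V)\ge\sigma^2p$. We first record a form of the basic inequality that holds for every $\lambda$.

\begin{lemma}\label{lem:basic}
For all $\lambda\ge0$, $\Gamma^*$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{basic}
\|\that-\theta^*\|^2\le\inf_{\tbar=X\bar\Gamma,\ T}\Big\{\|\tbar-\theta^*\|^2+4\lambda\|(\tbar D)_{T^c}\|_1+\frac{8\lambda^2|T|}{\kappa_T^2}\Big\}+4\Psi(\lambda)+8\sigma^2\log\frac1\delta .
\end{equation}
Moreover, $\bE\|\that-\theta^*\|^2\le4\lambda\|\theta^*D\|_1+\Psi(\lambda)$.
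\end{lemma}

Our main result bounds $\lambda$ and $\Psi(\lambda)$ simultaneously by the minimax risk.

\begin{theorem}[Minimax oracle inequality for GFMR]\label{thm:main}
Let $X$ be any design, $V>0$ and $\lambda=\lambda_V$. Let $\cL$ be any of the following:
\begin{enumerate}
\item[(a)] $\cL=\log(eMp)\log\log(e^eM)$, for any connected graph;
\item[(b)] $\cL=C_d\log(eMp)$, if $G$ is the grid $[N]^d$;
\item[(c)] $\cL=\cw(G)$, for any connected graph. In particular $\cL=1$ for the chain.
\end{enumerate}
Then
\begin{equation}\label{key}
R(V)/5\le\lambda V\le C\cL R(V).
\end{equation}
For every $\Gamma^*\in\bR^{p\times M}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\that-\theta^*\|^2\le\inf_{\tbar=X\bar\Gamma,\ T}\Big\{\|\tbar-\theta^*\|^2+4\lambda\|(\tbar D)_{T^c}\|_1+\frac{8\lambda^2|T|}{\kappa_T^2}\Big\}+C\cL R(V)+8\sigma^2\log\frac1\delta .
\]
Finally, $\bE\|\that-\theta^*\|^2\le C\cL R(V)$ whenever $\|\theta^*D\|_1\le V$.
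\end{theorem}

\begin{remark}
The lower bound in \eqref{key} shows that no other tuning can improve $\lambda V+\Psi(\lambda)$ by more than a factor $C\cL$. The same comparison holds for the coefficients. If $X^TX=nI_p$, then $\|\hat\Gamma-\Gamma^*\|^2=\|\that-\theta^*\|^2/n$, so the maximal risk of $\hat\Gamma$ is within $C\cL$ of the minimax value $R(V)/n$.
\end{remark}

For a direct comparison with \eqref{old}, we also give a tuning level in closed form. Its upper bound is close to what \cite{ovdg} yields with an empty active set.

\begin{corollary}\label{cor:explicit}
If $\lambda\ge2\sigma\rho\sqrt{h_{\max}\log(3mM)}$, then \eqref{basic} holds with $4\Psi(\lambda)$ replaced by $8\sigma^2p$. For every design,
\[
R(V)\ge c\min\big\{\sigma^2Mp,\ \sigma^2p+\sigma V\sqrt{p/n}\,/\,d_{\max}\big\}.
\]
\end{corollary}

\begin{remark}
When $h_{\max}$ is of order $p/n$, this reduces the TV term of \eqref{old} by a factor of order $\sqrt{n/p}$ and the $|T|$ term by a factor of order $n/p$. Leverage alone cannot give Theorem~\ref{thm:main}, however. For $X=(\sqrt n,1,\dots,1)^T$ we have $h_{\max}\ge1/2$, but $\|b\|_X$ is of order $\sqrt n\,|b|$. A tuning level smaller by a factor of order $\sqrt n$ then gives the same remainder.
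\end{remark}

The last result shows that the logarithm in part (b) belongs to the estimator.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge3$. For arbitrarily large $p$ there is a design $X$ of rank $p$ with the following property. On every grid $[N]^d$ with $N$ a power of two and $M=N^d\ge p$, there are $V>0$ and $\theta^*=X\Gamma^*$ with $\|\theta^*D\|_1\le V$ such that
\[
\bE\inf_{\lambda\ge0}\|\that_\lambda-\theta^*\|^2\ge c_d\,(\log p)\,R(V).
\]
For the smallest such grid, $\log p\ge c_d\log(eMp)$.
\end{theorem}

The infimum is inside the expectation, so the theorem covers every data-driven choice of $\lambda$.

\section{Conclusion}
Under every design, GFMR tuned by \eqref{tuning} is minimax up to a constant for curves and up to a logarithm for images. On other connected graphs it loses at most a further iterated logarithm. In dimension three and higher the worst-case loss is exactly logarithmic.

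We do not know whether the iterated logarithm is needed, or whether the full logarithm is attained on the two-dimensional grid. Our optimality statements concern TV balls, and we make no such claim for the $|T|$ term. The rule \eqref{tuning} uses $V$ and $\sigma$, and we have not studied adaptation to them.

\appendix
\section{Proofs in Section~\ref{sec:model}}
By scaling, we take $\sigma=1$ in all proofs.

\subsection{Proof of Lemma~\ref{lem:null}}
\begin{proof}
The seminorm $\Omega$ is the support function of the symmetric compact convex set
\[
K=\{U^TzD^T:\ z\in\bR^{n\times m},\ \|z\|_\infty\le1\}.
\]
By Moreau's decomposition, $Z-\hat B$ is the projection of $Z$ onto $\lambda K$. Hence $\Psi(\lambda)=\bE\dist^2(g,\lambda K)$, which is continuous and nonincreasing. Since $D^T\mathbf 1=0$, we have $(\hat B-B^*)\mathbf 1=g\mathbf 1$. Thus $\|\hat B-B^*\|^2\ge\|g\mathbf 1\|^2/M\sim\chi^2_p$, proving (i).

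Write $Ug=zD^T+W$ with $\|z\|_\infty\le\lambda$, choosing each row of $z$ to minimize the norm of the corresponding row of $W$. Row $i$ of $Ug$ is $\mathcal N(0,h_iI_M)$, so $\bE\|W\|^2=\sum_{i:h_i>0} h_i\psi(\lambda/\sqrt{h_i})$. Multiplying by $U^T$ gives $\dist(g,\lambda K)\le\|U^TW\|\le\|W\|$.

For $\gamma\sim\mathcal N(0,I_M)$ with average $\bar\gamma$, we have $\gamma=\bar\gamma\mathbf 1+DD^\dagger\gamma$. Also $\bP(\|D^\dagger\gamma\|_\infty>s)\le2me^{-s^2/(2\rho^2)}$. On that event we bound the distance by $\|\gamma\|$ and use $\bE\|\gamma\|^4\le3M^2$. This gives $\psi(s)\le1+\sqrt{6m}\,Me^{-s^2/(4\rho^2)}$, proving (ii).
\end{proof}

\section{Proofs in Section~\ref{sec:theory}}
\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Let $\zeta=\dist(g,\lambda K)$, $\tbar=U\bar B$ and $H=\hat B-\bar B$. Then $\langle g,H\rangle\le\lambda\Omega(H)+\zeta\|H\|$. The optimality condition for $\hat B$ and the triangle inequality give
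\begin{align*}
\langle\hat B-B^*,H\rangle&\le\zeta\|H\|+\lambda\{\Omega(H)+\Omega(\bar B)-\Omega(\hat B)\}\\
&\le\zeta\|H\|+2\lambda\|(UHD)_T\|_1+2\lambda\|(\tbar D)_{T^c}\|_1 .
\end{align*}
Twice the left side is $\|\that-\theta^*\|^2+\|H\|^2-\|\tbar-\theta^*\|^2$. By the definition of $\kappa_T$ and $2ax-x^2\le a^2$,
\[
\|\that-\theta^*\|^2\le\|\tbar-\theta^*\|^2+4\lambda\|(\tbar D)_{T^c}\|_1+\big(\zeta+2\lambda\sqrt{|T|}/\kappa_T\big)^2
\]
for all $\tbar$ and $T$. Taking $\tbar=\theta^*$ and $T=\emptyset$ gives the bound in expectation. Since $\zeta$ is a $1$-Lipschitz function of $g$, Gaussian concentration gives $\zeta\le\sqrt{\Psi(\lambda)}+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. This implies \eqref{basic}.
\end{proof}

\subsection{Lower Bounds from Priors}
For a square-integrable random matrix $B$ independent of $g$, put
\[
\mmse(B,t)=\bE\big\|B-\bE[B\mid\sqrt t\,B+g]\big\|^2,\qquad\mmse(B)=\mmse(B,1).
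\]
This is nonincreasing in $t$, and $\mmse(B,t)=t^{-1}\mmse(\sqrt t\,B)$. We use the identity of Guo, Shamai and Verd\'u \cite{gsv} for the mutual information:
\begin{equation}\label{immse}
I(B;\sqrt t\,B+g)=\frac12\int_0^t\mmse(B,s)\,ds .
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $\varepsilon=\bP(\Omega(B)>2V)$, and let $B^+$ have the law of $B$ given this event. Then
\[
\mmse(B)\le6R(V)+4\varepsilon\mmse(B^+/2),
\]
where the last term is absent if $\varepsilon=0$.
\end{lemma}
\begin{proof}
Let $J$ be the indicator of the event, and let $\mmse(B,s\mid J)$ be the error when $J$ is also observed. By \eqref{immse} and the chain rule,
\[
\int_0^1\{\mmse(B,s)-\mmse(B,s\mid J)\}\,ds=2I(J;B+g)\le2\log2 .
\]
The integrand is nonnegative. Restricting to $[1/4,1]$ and using monotonicity gives $\mmse(B)\le\mmse(B,1/4\mid J)+2$. Given $J=0$, we have $\Omega(B/2)\le V$, so the Bayes risk for $B/2$ is at most $R(V)$. Hence $\mmse(B,1/4\mid J)\le4R(V)+4\varepsilon\mmse(B^+/2)$. Finally $R(V)\ge1$.
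\end{proof}

A \emph{field} is a centered Gaussian $p\times M$ matrix $F$ with covariance at most the identity. Put $\mass(F)=\bE\|F\|^2$ and $\cost(F)=\bE\,\Omega(F)$. An orthogonal projection of a field is a field, and the mass of a field is at most the rank of its covariance. Fix $V>0$ and set
\[
r=24^3R(V)\ge24^3p,\qquad q=2r/V .
\]

\begin{lemma}\label{lem:pieces}
(i) A field of cost at most $V$ has mass at most $r$.

(ii) If fields $F^1,F^2,\dots$ are supported on disjoint sets of vertices and each has mass at most $r$, then $\sum_k\big(\mass(F^k)-q\cost(F^k)\big)_+\le r$.
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem:trunc} to $B=F/24$. Markov's inequality gives $\varepsilon\le1/48$. Since $\bE\|B\|^4\le3(\bE\|B\|^2)^2$,
\[
4\varepsilon\mmse(B^+/2)\le\bE\big[\|B\|^2;\ \Omega(B)>2V\big]\le\sqrt{3\varepsilon}\,\bE\|B\|^2\le\tfrac14\bE\|B\|^2 .
\]
If $s_i\le1$ are the eigenvalues of the covariance of $B$, then $\mmse(B)=\sum_i s_i/(1+s_i)\ge\frac12\bE\|B\|^2$. Thus $\bE\|B\|^2\le24R(V)$.

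(ii) It suffices to show that the fields with $\mass>q\cost$ have total mass at most $r$. Otherwise some subfamily of them has total mass in $(r,2r]$. The sum of independent copies of its members is a field, because the supports are disjoint. Its mass exceeds $r$ and its cost is at most $2r/q=V$, contradicting (i).
\end{proof}

\subsection{Localization of Gaussian Fields}
\begin{lemma}\label{lem:local}
Every field $F$ satisfies
\[
\mass(F)\le10r+Cq\log\log(e^eM)\cost(F).
\]
If $G$ is the grid $[N]^d$, then also $\mass(F)\le C_d\{r+q\cost(F)\}$.
\end{lemma}

In both proofs we may assume $\mass(F)>r$. Define a pseudometric and a measure on $[M]$ by
\[
\Delta(v,w)=\bE\|F_v-F_w\|_X,\qquad\nu(S)=\sum_{v\in S}\bE\|F_v\|^2 .
\]
Writing $\Delta(e)$ for the distance between the endpoints of an edge, we have $\cost(F)=\sum_e\Delta(e)$.

\begin{proof}[Proof for a general graph]
Let $\cB(v,t)=\{w:\Delta(v,w)\le t\}$.

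\emph{Step 1: conditioning on a net.} Let $a(v)$ be the least radius with $\nu(\cB(v,a(v)))>r$. Then $|a(v)-a(w)|\le\Delta(v,w)$. The columns of $F$ in $\cB(v,0)$ coincide almost surely, so $\nu(\cB(v,0))\le p$ and $a(v)>0$.

Scan the vertices in increasing order of $a$, keeping $v$ if $\cB(v,a(v))$ is disjoint from the balls already kept. The resulting set $\mathcal S$ has at most $\mass(F)/r$ elements, and each $v$ is within $2a(v)$ of $\mathcal S$. Put
\[
F''=\bE[F\mid F_u,\ u\in\mathcal S],\qquad F'=F-F''.
\]
These are independent fields. The covariance of $F''$ has rank at most $p|\mathcal S|\le\mass(F)/2$, and $F'$ vanishes on $\mathcal S$. With Jensen's inequality this gives
\begin{equation}\label{cond}
\begin{gathered}
\mass(F')\ge\tfrac12\mass(F),\qquad\bE\|F'_v\|^2\le\nu(\{v\}),\\
\bE\|F'_v-F'_w\|_X\le\Delta(v,w),\qquad\bE\|F'_v\|_X\le2a(v).
\end{gathered}
\end{equation}

\emph{Step 2: radii and centers.} Let $t(v)$ maximize $t^6/|\cB(v,t)|$ over $t\in\{2^{-j}a(v):j\ge1\}$. For every integer $l$, of either sign, with $2^lt(v)\le a(v)/2$, we then have
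\begin{equation}\label{growth}
|\cB(v,2^lt(v))|\ge64^l\,|\cB(v,t(v))| .
\end{equation}
In particular $M^{-1/6}a(v)/2\le t(v)\le a(v)/2$.

Scan the vertices in decreasing order of $t$. Declare $v$ a \emph{center} unless $\Delta(v,u)\le t(u)/8$ for an earlier center $u$. As $u$ ranges over the centers, the balls $\cB(u,t(u)/8)$ cover $[M]$ and the balls $\cB(u,t(u)/16)$ are disjoint.

Call a center $u$ \emph{near} $v$ if $\Delta(u,v)\le t(u)/4$. In that case $|a(u)-a(v)|\le a(u)/8$. For fixed $v$, the values $t(u)$ therefore lie in at most $C\log(eM)$ intervals of the form $[s,2s)$. If $u$ is near $v$ and $t(u)\in[s,2s)$, then
\[
\cB(u,t(u)/16)\subset\cB(v,5s/8)\subset\cB(u,t(u)).
\]
By \eqref{growth} with $l=-4$, the first ball contains at least a fraction $64^{-4}$ of the second. By disjointness, each interval accounts for at most $64^4$ centers. Hence at most $N_0=C\log(eM)$ centers are near any one vertex.

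\emph{Step 3: a partition.} Let $\Lambda=\log(1+N_0)$. Draw independent variables $x_u\in[0,1]$ with density $f(x)=\Lambda e^{-\Lambda x}/(1-e^{-\Lambda})$. On $[0,1]$,
\begin{equation}\label{hazard}
f(x)=\Lambda\{\bP(x_u\ge x)+1/N_0\}.
\end{equation}
Give each center $u$ the ball $\cB(u,(1+x_u)t(u)/8)$. Let $S_u$ be the part of it not covered by the balls of earlier centers. The sets $S_u\subset\cB(u,t(u)/4)$ partition $[M]$.

Fix an edge $e$. Let $\pi_u$ be the probability that the ball of $u$ contains at least one endpoint, and $\chi_u$ the probability that it contains exactly one. By \eqref{hazard},
\[
\chi_u\le\frac{8\Lambda\Delta(e)}{t(u)}\Big(\pi_u+\frac1{N_0}\Big).
\]
Also $\chi_u=0$ unless $u$ is near an endpoint, which holds for at most $2N_0$ centers. The probability that no earlier ball contains an endpoint is $\omega_u=\prod_{u'\text{ before }u}(1-\pi_{u'})$, and $\sum_u\omega_u\pi_u\le1$.

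If $e$ is cut, then the first ball meeting $e$, say that of $u$, contains exactly one endpoint. Later centers have no larger value of $t$, so $e$ contributes at most $2t(u)$ to
\[
\Pi:=\sum_ut(u)|\partial S_u| .
\]
Its expected contribution is at most $\sum_u2t(u)\omega_u\chi_u\le48\Lambda\Delta(e)$. We fix a realization with
\begin{equation}\label{perimeter}
\Pi\le48\Lambda\cost(F).
\end{equation}

\emph{Step 4: fluctuations within cells.} Consider a nonempty cell $S=S_u$, and write $t=t(u)$. Let $\xi_S$ be the average of the columns of $F'$ over $S$. Then
\begin{equation}\label{anova}
\sum_{v\in S}\bE\|F'_v\|^2=\sum_{v\in S}\bE\|F'_v-\xi_S\|^2+|S|\,\bE\|\xi_S\|^2 .
\end{equation}
The matrix with columns $F'_v-\xi_S$ on $S$ and zero elsewhere is a field. Its mass is at most $\nu(S)\le r$, because $t<a(u)$. By \eqref{cond}, its cost is at most $\sum_{e\subset S}\Delta(e)+t|\partial S|$. Lemma~\ref{lem:pieces}(ii) gives
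\begin{equation}\label{within}
\sum_S\sum_{v\in S}\bE\|F'_v-\xi_S\|^2\le r+q\cost(F)+q\Pi .
\end{equation}

\emph{Step 5: cell averages.} The quantity $\bE\|\xi_S\|_X$ may be much larger than $t$, so we replace $\xi_S$ by an amplified increment. Write $t=2^{-J}a(u)$. Let $A_0=S$, and $A_l=\cB(u,2^lt)$ for $1\le l<J$. These sets are nested, and $|A_l|\ge64^l|S|$ by \eqref{growth}. Let $\xi_l$ be the average of the columns of $F'$ over $A_l$, and set $\xi_J=0$. With $\eta_l=\xi_l-\xi_{l+1}$, we have $\xi_S=\sum_{l=0}^{J-1}\eta_l$.

By \eqref{cond}, $\bE\|\xi_l-F'_u\|_X\le2^lt$ for $l<J$, and $\bE\|F'_u\|_X\le2^{J+1}t$. By nesting, $\eta_l$ is a combination of columns of $F'$ whose squared coefficients sum to at most $1/|A_l|$. Therefore
\[
\bE\|\eta_l\|_X\le5\cdot2^lt,\qquad\operatorname{Cov}(\eta_l)\preceq\frac{I_p}{64^l|S|}.
\]
By the triangle inequality in $L^2$, some $l$ has $\bE\|\eta_l\|^2\ge4^{-l-1}\bE\|\xi_S\|^2$. For this $l$, let $F^S$ have all columns equal to $8^l\eta_l$ on $S$, and zero elsewhere. It is a field whose covariance has rank at most $p$, so its mass is at most $r$. Moreover,
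\[
\mass(F^S)\ge\tfrac14\,16^l|S|\,\bE\|\xi_S\|^2,\qquad\cost(F^S)\le5\cdot16^l\,t|\partial S| .
\]
Since $16^l\ge1$, it follows that
\[
\big(\mass(F^S)-q\cost(F^S)\big)_+\ge\tfrac14|S|\,\bE\|\xi_S\|^2-5qt|\partial S| .
\]
Lemma~\ref{lem:pieces}(ii) now gives $\sum_S|S|\,\bE\|\xi_S\|^2\le4r+20q\Pi$. Together with \eqref{anova} and \eqref{within},
\[
\mass(F')\le5r+q\cost(F)+21q\Pi .
\]
The claim follows from \eqref{cond}, \eqref{perimeter} and $\Lambda\le C\log\log(e^eM)$.
\end{proof}

\begin{proof}[Proof for the grid]
Let $Q(v,s)=\{w\in[N]^d:\|w-v\|_\infty\le s\}$. Let $s(v)$ be the least integer with $\nu(Q(v,s(v)))>r/4$. It is positive, since $\nu(\{v\})\le p$.

We use Besicovitch's theorem \cite{guzman}: given a closed axis-parallel cube centered at each point of a finite subset of $\bR^d$, there are at most $C_d$ subfamilies, each pairwise disjoint, that together cover the subset. So there is a disjoint family of boxes $Q=Q(v,s(v))$ with $\sum_Q\nu(Q)\ge\mass(F)/C_d$.

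Fix one box $Q=Q(v,s)$, and let $\xi$ be the average of the columns of $F$ over $Q$. Its side lengths $n_1,\dots,n_d$ lie between $\min(s+1,N)$ and $\min(2s+1,N)$. For any slice $H=\{w\in Q:w_k=j\}$, we claim that
\begin{equation}\label{slice}
\sum_{w\in H}\bE\|F_w-\xi\|_X\le\frac1{|Q|}\sum_{w\in H,\,w'\in Q}\Delta(w,w')\le2\sum_{e\subset Q}\Delta(e).
\end{equation}
Indeed, join $w$ to $w'$ by changing coordinate $k$ first and then the others in a fixed order. An edge in direction $k$ lies on at most $|Q|$ of these paths. An edge in direction $l\ne k$ lies on at most $|Q|n_l/n_k\le2|Q|$ of them.

Split $Q$ into the inner box $Q(v,s-1)$ and the remaining single vertices. Restricting $(F_w-\xi)_{w\in Q}$ to each part gives a field. Since $|Q|\,\bE\|\xi\|^2\le p$, the inner field has mass at most $2(r/4)+2p\le r$. Each of the others has mass at most $p$. Their total mass is at least $\nu(Q)-p\ge\nu(Q)/2$.

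A vertex of $Q$ with a neighbor outside its own part satisfies $\|w-v\|_\infty\ge s-1$, so it lies in one of at most $4d$ slices. Degrees are at most $2d$. By \eqref{slice}, the total cost of these fields is at most $(1+16d^2)\sum_{e\subset Q}\Delta(e)$. Applying Lemma~\ref{lem:pieces}(ii) to the parts of all the boxes gives
\[
\mass(F)/(2C_d)\le r+(1+16d^2)\,q\cost(F).\qedhere
\]
\end{proof}

\subsection{From Fields to the Tuning Parameter}
\begin{lemma}\label{lem:dual}
Suppose that $\mass(F)\le r_0+q_0\cost(F)$ for every field, where $r_0\ge1$ and $q_0>0$. Then $\Psi\big(Cq_0\log(eMp)\big)\le7r_0$.
\end{lemma}
\begin{proof}
Identify $\bR^{p\times M}$ with $\bR^{Mp}$. By Talagrand's theorem \cite{talagrand}, a $k$-dimensional subspace of $L_1$ is $2$-isomorphic to a subspace of $\ell_1^{k'}$ with $k'\le Ck\log(ek)$. Applied to the range of $B\mapsto UBD$, it gives at most $C(Mp)^2$ vectors $a_i$ with
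\begin{equation}\label{sparse}
\sum_i|\langle a_i,B\rangle|\le\Omega(B)\le2\sum_i|\langle a_i,B\rangle|\qquad\text{for all }B .
\end{equation}
For an $Mp\times Mp$ matrix $A$, put $\phi(A)=\sum_i\|A^Ta_i\|$. If $P$ is an orthogonal projection, then $Pg$ is a field with mass $\operatorname{rank}P$ and cost at most $2\phi(P)$. With $k_0=\lceil2r_0\rceil$, the hypothesis yields
\begin{equation}\label{proj}
\phi(P)\ge\frac{\operatorname{rank}P}{4q_0}\qquad\text{whenever }\operatorname{rank}P\ge k_0 .
\end{equation}

Let $A$ have singular values $s_1\ge s_2\ge\cdots$. For $j\ge1$ with $2^jk_0\le Mp$, let $P_j$ project onto the left singular vectors with indices in $(2^{j-1}k_0,2^jk_0]$. There are at most $J=\log_2(Mp)$ such $j$. By Cauchy--Schwarz, $\|A^Ta_i\|\ge J^{-1/2}\sum_js_{2^jk_0}\|P_ja_i\|$. Summing over $i$ and using \eqref{proj},
\[
\phi(A)\ge\frac1{8q_0\sqrt J}\sum_j2^jk_0\,s_{2^jk_0}\ge\frac1\tau\sum_{l>2k_0}s_l,\qquad\tau:=8q_0\sqrt J .
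\]
Consequently every $A$ satisfies
\begin{equation}\label{nuclear}
\tr A\le\sum_ls_l\le\sqrt{2k_0}\,\|A\|+\tau\phi(A).
\end{equation}

Now choose vectors $b_i$ with $\|b_i\|\le\tau$ that minimize $\|A\|$ for $A=I-\sum_ia_ib_i^T$. The optimality condition is $\langle A,\sum_ia_ib_i^T\rangle=\tau\phi(A)$, that is, $\tr A=\|A\|^2+\tau\phi(A)$. Comparison with \eqref{nuclear} shows that $\|A\|^2\le2k_0\le6r_0$.

We have $g=Ag+\sum_i\langle b_i,g\rangle a_i$. If $\max_i|\langle b_i,g\rangle|\le\lambda$, then the last sum lies in $\lambda K$ by \eqref{sparse}. This event fails with probability at most $C(Mp)^2e^{-\lambda^2/(2\tau^2)}$, and in that case we use $\dist(g,\lambda K)\le\|g\|$. By Cauchy--Schwarz,
\[
\Psi(\lambda)\le6r_0+C(Mp)^2e^{-\lambda^2/(4\tau^2)} .
\]
The last term is at most $1$ once $\lambda\ge C\tau\sqrt{\log(eMp)}$.
\end{proof}

\subsection{The Chain Graph}
\begin{lemma}\label{lem:chain}
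If $G$ is the chain, there is $\lambda$ with $\lambda V\le CR(V)$ and $\Psi(\lambda)\le CR(V)$.
\end{lemma}
\begin{proof}
For $x\ge0$, let $\beta(x)$ be the supremum of $\mmse(B)$ over square-integrable $B$ with $\bE\,\Omega(B)\le x$. Then $p\le\beta(x)\le Mp$ and $\beta$ is nondecreasing. It is concave, because the Bayes risk of a mixture of priors is at least the average of their Bayes risks.

\emph{Step 1: growth of $\beta$.} We show that
\begin{equation}\label{stretch}
\beta(sx)\le16s^{2/3}\beta(x)\qquad(s\ge1).
\end{equation}
For an integer $1\le k\le M$, cut the chain into $k$ intervals with lengths between $M/(2k)$ and $2M/k$. Given $B$ and an interval $I$, form $B^I\in\bR^{p\times M}$ by listing the columns $B_v/\sqrt{2k}$, $v\in I$, in order, repeating each $k_v\in\{\lfloor M/|I|\rfloor,\lceil M/|I|\rceil\}$ times so that $\sum_{v\in I}k_v=M$. Then $k/4\le k_v\le2k$ and $\sum_I\Omega(B^I)\le\Omega(B)/\sqrt k$.

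Observing $B^I+g$ amounts to observing $\sqrt{k_v/(2k)}\,B_v$, $v\in I$, in unit noise. These observations can be simulated from $B+g$. In the loss, $B_v$ has weight $k_v/(2k)\ge1/8$. Therefore
\[
\mmse(B^I)\ge\frac18\sum_{v\in I}\bE\big\|B_v-\bE[B_v\mid B+g]\big\|^2 .
\]
Summing over $I$ and using concavity gives $\beta(y)\le8k\beta(yk^{-3/2})$ for all $y\ge0$. This also holds for $k>M$, since $p\le\beta\le Mp$. Taking $y=sx$ and $k=\lceil s^{2/3}\rceil$ proves \eqref{stretch}.

\emph{Step 2: comparison with $R$.} Let $a=64^3$ and $\bE\,\Omega(B)\le V/a$. In Lemma~\ref{lem:trunc} we have $2\varepsilon\le1/a$ and, if $\varepsilon>0$, $\bE\,\Omega(B^+/2)\le V/(2\varepsilon a)$. By \eqref{stretch},
\[
\mmse(B)\le6R(V)+32(2\varepsilon)^{1/3}\beta(V/a)\le6R(V)+\tfrac12\beta(V/a).
\]
Hence $\beta(V/a)\le12R(V)$, and concavity gives $\beta(V)\le12aR(V)$.

\emph{Step 3: chaining.} Fix $\lambda$. Let $B$ be the estimator computed from $Z=\gamma$, a standard Gaussian matrix. Write $\Psi=\Psi(\lambda)=\bE\|B\|^2$ and $x=\bE\,\Omega(B)$. The optimality condition gives
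\[
\Psi+\lambda x=\bE\langle\gamma,B\rangle .
\]
We have $\mmse(B,t)\le\Psi$ for all $t$. For $t\ge1/4$, \eqref{stretch} gives
\[
\mmse(B,t)\le t^{-1}\beta(\sqrt t\,x)\le Ct^{-2/3}\beta(x).
\]

Let $W_t$ be an independent standard Brownian motion in $\bR^{p\times M}$, and put $\Xi_t=tB+W_t$. The endpoint $\Xi_t$ is sufficient for the path up to time $t$. For $j\ge0$ let $t_j=4^{j-1}$, and let $B^{(j)}$ and $\gamma^{(j)}$ be the conditional means of $B$ and $\gamma$ given the path up to $t_j$. Then $B^{(j)}\to B$ in $L^2$, and
\[
\bE\|B^{(j+1)}-B^{(j)}\|^2\le\mmse(B,t_j)\le Ct_j^{-2/3}\beta(x).
\]
A law with mean $\mu$ has Kullback--Leibler divergence at least $\|\mu\|^2/2$ from the standard Gaussian law. Applying this to the posterior of $\gamma$ and using \eqref{immse},
\[
\bE\|\gamma^{(j)}\|^2\le2I(\gamma;\Xi_{t_j})=2I(B;\Xi_{t_j})=\int_0^{t_j}\mmse(B,t)\,dt .
\]
The integral is at most $\Psi/4$ for $j=0$, and at most $\Psi+Ct_j^{1/3}\beta(x)$ in general. By Cauchy--Schwarz,
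\begin{align*}
\Psi+\lambda x&=\bE\langle\gamma^{(0)},B^{(0)}\rangle+\sum_{j\ge0}\bE\langle\gamma^{(j+1)},B^{(j+1)}-B^{(j)}\rangle\\
&\le\frac\Psi2+C\sum_{j\ge0}\Big\{t_j^{-1/3}\sqrt{\Psi\beta(x)}+t_j^{-1/6}\beta(x)\Big\}\le\frac{3\Psi}4+C_1\beta(x),
\end{align*}
with $C_1$ universal. By concavity and monotonicity, $\beta(x)\le(1+x/V)\beta(V)$. The choice $\lambda=C_1\beta(V)/V$ therefore gives $\Psi\le4C_1\beta(V)$, and Step 2 completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:basic} and \eqref{tuning}, the risk at $\lambda_V$ is at most $5\lambda_VV$ whenever $\|\theta^*D\|_1\le V$. This proves the lower bound in \eqref{key}. The remaining claims follow from Lemma~\ref{lem:basic} once the upper bound is proved.

Since $\Psi$ is nonincreasing, $\lambda_VV\le\max\{\lambda V,\Psi(\lambda)\}$ for every $\lambda$. It therefore suffices to find one $\lambda$ for which both terms are at most $C\cL R(V)$. In cases (a) and (b), Lemmas~\ref{lem:local} and \ref{lem:dual} provide it, because $r$ and $qV$ are constant multiples of $R(V)$.

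For (c), let $k=\cw(G)$. Use the subscript $0$ for the chain on $M$ vertices with the same design. The functions $R_0$ and $\Psi_0$ do not depend on the order of the vertices. For an order attaining the cutwidth, the triangle inequality gives $\Omega\le k\Omega_0$, so $R_0(V/k)\le R(V)$.

For a depth-first order of a spanning tree, we have $\Omega_0\le2\Omega$, since the traversal uses each edge at most twice; this observation is from \cite{dfs}. Thus $K_0\subset2K$ and $\Psi(2\lambda)\le\Psi_0(\lambda)$. Taking $\lambda$ from Lemma~\ref{lem:chain} at radius $V/k$ gives $2\lambda V\le CkR(V)$ and $\Psi(2\lambda)\le CR(V)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}
\begin{proof}
Lemma~\ref{lem:null}(ii) gives $\Psi(\lambda)\le2p$, which is the first claim. The restriction of $g$ to $k$ vertices is a field with mass $kp$ and cost at most $kd_{\max}\sum_i\sqrt{h_i}\le kd_{\max}\sqrt{np}$. Take $k=\min\{M,\lfloor V/(d_{\max}\sqrt{np})\rfloor\}$, and combine Lemma~\ref{lem:pieces}(i) with $R(V)\ge p$.
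\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We construct two groups of subjects. The first needs a large $\lambda$ to remove its noise, and the second is then heavily biased. Let $L$ be a large integer.

\emph{Step 1: a norm.} We use three classical facts.
\begin{itemize}
\item Kashin \cite{kashin}: for every $j\ge1$ there is a subspace $E_j\subset\bR^{2^j}$ of dimension $2^{j-1}$ on which $\|x\|\le C2^{-j/2}\|x\|_1$.
\item Vaaler \cite{vaaler}: the intersection of a cube $[-1,1]^l$ with a $k$-dimensional linear subspace has $k$-dimensional volume at least $2^k$.
\item Urysohn (see \cite{pisier}): among convex bodies of given volume in $\bR^k$, the Euclidean ball has the least Gaussian width $\bE\sup_x\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian.
\end{itemize}
A ball of volume $2^k$ has radius at least $c\sqrt k$. Hence $Q_j=\{x\in E_j:\|x\|_\infty\le2^{-j}\}$ has Gaussian width at least $c$.

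Let $\mathcal E=E_1\oplus\dots\oplus E_L$. For $x=(x^1,\dots,x^L)\in\mathcal E$, let $\Phi(x)$ be the $L\times2^L$ matrix whose $j$th row is $2^jx^j$, with each coordinate repeated $2^{L-j}$ times. The norm $\|x\|_\circ=2^{-L}\sum_k\max_j|\Phi(x)_{jk}|$ satisfies
\begin{equation}\label{circ}
\max_j\|x^j\|_1\le\|x\|_\circ\le\max_j2^j\|x^j\|_\infty .
\end{equation}
Let $\Sigma$ be the $L\times2^L$ matrix whose columns are all the sign vectors. Put
\[
\mathcal Z=\{z\in\bR^{2^L\times2^L}:\Sigma z\in\Phi(\mathcal E)\},\qquad\pi(z)=\Phi^{-1}(\Sigma z).
\]
Since the cube is the convex hull of the sign vectors, $\pi$ maps $\mathcal Z$ onto $\mathcal E$ and
\begin{equation}\label{quotient}
\|x\|_\circ=\min\{2^{-L}\|z\|_1:\pi(z)=x\}.
\end{equation}
Let $P$ be the orthogonal projection onto $\ker\pi$. The map $z\mapsto b=(x,y)=(\pi(z),4^{-L}Pz)$ is a linear bijection onto the Euclidean space $\mathcal E\oplus\ker\pi$. We identify that space with $\bR^{p_0}$, where $2^L-1\le p_0\le4^L$. Define $\|b\|_*=2^{-L}\|z\|_1$. Thus $\|b\|_*=\|Ab\|_1$ for an injective matrix $A$.

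By \eqref{circ} and \eqref{quotient}, $\|x^j\|\le C2^{-j/2}\|b\|_*$. Also $\|y\|\le2^{-L}\|b\|_*$. Summing geometric series gives
\begin{equation}\label{blocks}
\|b\|\le C\|b\|_*,\qquad\sum_{j=1}^L\min\{\|x^j\|^2,2^j\}+\min\{\|y\|^2,4^L\}\le C\|b\|_* .
\end{equation}
Let $h(\gamma)=\max_{\|b\|_*\le1}\langle\gamma,b\rangle$, which is $C$-Lipschitz. By \eqref{circ} and \eqref{quotient}, the orthogonal projection of the unit ball of $\|\cdot\|_*$ onto $\mathcal E$ contains $Q_1\times\dots\times Q_L$. Projection does not increase Gaussian width, so
\begin{equation}\label{width}
\bE h(\gamma)\ge c_0L
\end{equation}
for a universal $c_0>0$.

\emph{Step 2: the design.} Let $\alpha=1/\|A\|_{\rm op}$. Form $U_0$ by stacking $k$ copies of $\alpha A/\sqrt k$ and one copy of $(I-\alpha^2A^TA)^{1/2}$. Then $U_0^TU_0=I$. With $s=\alpha\sqrt k$ and $k$ large enough, we have $s\ge1$ and $s\|b\|_*\le\|U_0b\|_1\le2s\|b\|_*$.

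Let $n_1=\lceil s^2\rceil$. Let $X$ be block diagonal with blocks $U_0$ and $n_1^{-1/2}\mathbf 1_{n_1}$, so that $p=p_0+1$. Dividing the penalty by $s$ only relabels $\lambda$ and $V$. After this division, the parameter is a pair $(B,f)\in\bR^{p_0\times M}\times\bR^M$, observed in standard Gaussian noise $(g,g')$. The penalty is $\Omega_1(B)+\Omega_2(f)$, and the two terms are between one and two times
\[
\sum_{\{v,w\}\in E}\|B_v-B_w\|_*\qquad\text{and}\qquad\sum_{\{v,w\}\in E}|f_v-f_w|,
\]
respectively. The grid has $M\le m\le dM$. Take $V=4dLM$ and $B^*=0$, and let $f^*$ be the checkerboard with values $\pm L$. This parameter has penalty at most $V$.

\emph{Step 3: the minimax risk.} Consider any $(B,f)$ with penalty at most $V$, and expand $B$ in the orthonormal Haar basis of the grid. A nonconstant Haar function $\varphi$ takes the values $\pm\ell^{-d/2}$ on a dyadic cube $Q$ of side $\ell$. Within $Q$, it changes sign under translation by $\ell/2$ in some coordinate direction. Pairing vertices by that translation gives
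\[
\|B\varphi\|_*\le\ell^{1-d/2}\sum_{\{v,w\}\in E,\ v,w\in Q}\|B_v-B_w\|_* .
\]
Each cube carries $2^d-1$ such functions. Since $d\ge3$, summing over dyadic $\ell$ gives $\sum_\varphi\|B\varphi\|_*\le C_dV$.

A mean $\mu\in\bR^k$ observed in standard Gaussian noise can be estimated with risk at most $2+\min\{\|\mu\|^2,k\}$. For $k\ge3$ the positive-part James--Stein estimator does this \cite{dj95}, and for $k\le2$ the observation does. Apply this estimator to each of the $L+1$ blocks of every nonconstant coefficient $B\varphi$. Estimate $f$ and the constant coefficient of $B$ by their observations. By \eqref{blocks},
\begin{equation}\label{Rsmall}
R(V)\le M+p_0+2(L+1)M+C_dV\le C_dLM .
\end{equation}

\emph{Step 4: the loss of GFMR.} The variables $h(g_v)$ are independent, and their variances are at most $C$ by the Gaussian Poincar\'e inequality. By \eqref{width} and the inequalities of Chebyshev and Markov, for large $L$ the event
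\[
\sum_vh(g_v)\ge c_0LM/2,\qquad\|g'\|\le2\sqrt M
\]
has probability at least $1/2$. Suppose that on this event some $\lambda\ge0$ gives loss at most $\varepsilon^2L^2M$, where $\varepsilon\le1/(2d)$.

For the second group, $\Omega_2(\hat f)\ge2Lm-2d\|\hat f-f^*\|_1\ge LM$. The optimality condition gives
\[
\lambda\Omega_2(\hat f)=\langle g'+f^*-\hat f,\hat f\rangle\le(2+\varepsilon L)(1+\varepsilon)LM ,
\]
so $\lambda\le4+2\varepsilon L$.

For the first group, choose $W$ with $\|W_v\|_*\le1$ and $\langle g_v,W_v\rangle=h(g_v)$ for all $v$. Then $\Omega_1(W)\le4dM$ and $\|W\|\le C\sqrt M$. The optimality condition gives $\langle g-\hat B,W\rangle\le\lambda\Omega_1(W)$, whence
\[
c_0LM/2\le\langle g,W\rangle\le4dM(4+2\varepsilon L)+C\varepsilon LM .
\]
This is impossible when $\varepsilon$ is small enough and $L$ is large enough, both depending only on $d$. Therefore $\bE\inf_\lambda\|\that_\lambda-\theta^*\|^2\ge\varepsilon^2L^2M/2$.

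The theorem follows from \eqref{Rsmall} and $2^L\le p\le4^L+1$. Its last assertion holds because the smallest admissible grid has $M\le2^dp$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{liu} Liu Y, Yan B, Merikangas K, Shou H. Graph-fused multivariate regression via total variation regularization. arXiv:2001.04968, 2020.
\bibitem{mammen} Mammen E, van de Geer S. Locally adaptive regression splines. Annals of Statistics 1997;25:387--413.
\bibitem{dj98} Donoho DL, Johnstone IM. Minimax estimation via wavelet shrinkage. Annals of Statistics 1998;26:879--921.
\bibitem{hr} H\"utter JC, Rigollet P. Optimal rates for total variation denoising. arXiv:1603.09388, 2016.
\bibitem{swt} Sadhanala V, Wang YX, Tibshirani RJ. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400, 2016.
\bibitem{dfs} Padilla OHM, Scott JG, Sharpnack J, Tibshirani RJ. The DFS fused lasso: linear-time denoising over general graphs. arXiv:1608.03384, 2016.
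\bibitem{cg} Chatterjee S, Goswami S. New risk bounds for 2D total variation denoising. arXiv:1902.01215, 2019.
\bibitem{zhang} Zhang T. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.
\bibitem{ovdg} Ortelli F, van de Geer S. Oracle inequalities for square root analysis estimators with application to total variation penalties. arXiv:1902.11192, 2019.
\bibitem{varma} Varma R, Lee H, Kova\v{c}evi\'c J, Chi Y. Vector-valued graph trend filtering with non-convex penalties. arXiv:1905.12692, 2019.
\bibitem{pn} Prasadan A, Neykov M. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.
\bibitem{oh} Oymak S, Hassibi B. Sharp MSE bounds for proximal denoising. Foundations of Computational Mathematics 2016;16:965--1029.
\bibitem{lot} Lee JR, Oveis Gharan S, Trevisan L. Multiway spectral partitioning and higher-order Cheeger inequalities. Journal of the ACM 2014;61(6):37.
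\bibitem{bartal} Bartal Y. Probabilistic approximation of metric spaces and its algorithmic applications. In: Foundations of Computer Science; 1996. p. 184--193.
\bibitem{tolsa} Tolsa X. BMO, $H^1$, and Calder\'on--Zygmund operators for non doubling measures. Mathematische Annalen 2001;319:89--149.
\bibitem{rozenblum} Rozenblum GV. Distribution of the discrete spectrum of singular differential operators. Doklady Akademii Nauk SSSR 1972;202:1012--1015.
\bibitem{aav} Asadi AR, Abbe E, Verd\'u S. Chaining mutual information and tightening generalization bounds. In: Advances in Neural Information Processing Systems; 2018.
\bibitem{pz} Pathak R, Zhivotovskiy N. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
\bibitem{zadik} Zadik I. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
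\bibitem{gsv} Guo D, Shamai S, Verd\'u S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 2005;51:1261--1282.
\bibitem{guzman} de Guzm\'an M. Differentiation of Integrals in $\bR^n$. Lecture Notes in Mathematics 481. Springer; 1975.
\bibitem{talagrand} Talagrand M. Embedding subspaces of $L_1$ into $\ell_1^N$. Proceedings of the American Mathematical Society 1990;108:363--369.
\bibitem{kashin} Kashin BS. Diameters of some finite-dimensional sets and classes of smooth functions. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 1977;41:334--351.
\bibitem{vaaler} Vaaler JD. A geometric inequality with applications to linear forms. Pacific Journal of Mathematics 1979;83:543--553.
\bibitem{pisier} Pisier G. The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press; 1989.
\bibitem{dj95} Donoho DL, Johnstone IM. Adapting to unknown smoothness via wavelet shrinkage. Journal of the American Statistical Association 1995;90:1200--1224.
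\end{thebibliography}
\end{document}
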